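\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large Minimax Estimation of a Causal Effect when a\\ Rough Spatial Confounder Has a Few Proxies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Zhou, Yang and Reich (2025) combined spatial adjustment with proxy variables in a linear factor model to study redlining. We determine what such a combination can achieve without linearity. One map of $n$ regions on a $d$-dimensional grid is observed. The $q$-dimensional confounder and the mean potential outcomes are $\beta$-H\"older fields, and the confounder varies over a full-dimensional set. The propensity score and the means of $p$ conditionally independent proxies are unknown, sufficiently smooth functions of the confounder, and $q$ of these means serve as its coordinates. The proxies may be binary. Under a rank condition of order $D$, we estimate the average treatment effect with error $O(n^{-1/2}+n^{-(D+2)\beta/d})$. When $\beta\lceil q/d\rceil\le1$, a matching lower bound holds even for known analytic functions, provided the proxies do not reproduce the inverse propensity score to a higher order. For linear proxies, $D$ is the least number of rows whose deletion lowers the rank of the loading matrix. For a scalar confounder, the multiplier $D+2$ is $p+2$ for linear proxies with nonzero loadings. It is $2^p+1$ for curved proxies, if a Wronskian and the slope of the propensity score do not vanish. In the plane, root-$n$ estimation requires $\beta\ge1/2$ without proxies. Three proxies lower this threshold to $1/5$ and $1/9$ in the two cases.
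\end{abstract}

\section{Introduction}\label{s:intro}

\subsection{Redlining and its proxies}

Zhou, Yang and Reich (2025) estimate the effect of the redlining grades of the 1930s on air pollution in 2010. The main confounder, socio-economic status, is unobserved, and three census variables serve as its proxies. Their model has a non-spatial factor, measured by the proxies, and a spatial process, represented by splines. Identification rests on linear equations and on the row-deletion condition of Anderson and Rubin (1956). They report that performance deteriorates sharply when the equations are wrong. They also point out that status may itself be spatially correlated.

Their broader aim is to use spatial structure and proxies together against a hidden spatial confounder. Each source of information is limited. Neighbors reveal the confounder only up to its variation between adjacent regions, and a few coarse proxies cannot determine a continuous variable. We ask whether the two together can do what neither does alone, and how many proxies this takes.

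\subsection{Spatial causal inference and unmeasured confounding}

Spatial adjustments require the confounder to vary more slowly than the treatment (Dupont et al., 2022; Guan et al., 2023; Gilbert et al., 2021). Datta and Stein (2025) study when a slope between Gaussian fields is consistently estimable, and Tang et al.\ (2026) study identification from spatial covariance models. Huang (2026) derives minimax rates in a linear spectral model, with an error floor set by the finest resolved scale. For nonparametric treatment effects with a $d$-dimensional covariate, root-$n$ estimation needs average smoothness at least $d/4$ (Robins et al., 2008, 2009). The same barrier appears for variance estimation on a one-dimensional grid (Wang et al., 2008).

Nonparametric proxy methods rely on completeness or on exact bridge functions (Miao et al., 2018; Deaner, 2023; Cui et al., 2024). Finitely many binary proxies cannot be complete for a continuous confounder, and Ghassami et al.\ (2023) give bounds that do without completeness. Faruque et al.\ (2026) and Pan (2026) bring proxies or negative controls to spatial data. We are not aware of a minimax rate for any such combination.

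The closest technique is the expansion of bias in powers of a small measurement error (Chesher, 1991; Battistin and Chesher, 2014), which Evdokimov and Zeleneev (2023) carry to higher orders. That work starts from an observed variable close to the truth. Here the variable close to the truth is a neighbor's latent value, which is itself seen only through noise of order one.

\subsection{Contributions and structure of the paper}

We assume conditionally independent proxies, smooth but unknown links, and a confounder that varies across the map. We summarize the proxies by an integer $D$: the order to which products of their means can approximate any smooth function locally. Theorem \ref{t:upper} shows, under a companion rank condition, that the confounding error can be reduced to the $(D+2)$th power of the variation between neighbors. Theorem \ref{t:lower} shows that for analytic links this power cannot be improved, unless the inverse propensity score happens to be approximable to a higher order. Table \ref{tab} gives the consequences for a scalar confounder.

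\begin{table}[h]
\centering
\caption{A scalar $\beta$-H\"older confounder. The first row is a lower bound. The others are exact minimax rates under the assumptions of Section \ref{s:theory}.}\label{tab}
\begin{tabular}{lll}
\hline\hline
Proxies & Error & Root-$n$ threshold\\ \hline
None & $n^{-1/2}+n^{-2\beta/d}$ & $\beta\ge d/4$\\
$p$ linear, nonzero loadings & $n^{-1/2}+n^{-(p+2)\beta/d}$ & $\beta\ge d/(2p+4)$\\
$p$ curved, as in Proposition \ref{p:rank}(b) & $n^{-1/2}+n^{-(2^p+1)\beta/d}$ & $\beta\ge d/(2^{p+1}+2)$\\ \hline
\end{tabular}
\end{table}

The estimator draws on augmented inverse weighting (Robins et al., 1994), weights that are unbiased for a latent inverse propensity score (McCaffrey et al., 2013), polynomial errors-in-variables regression (Hausman et al., 1991) and sample splitting (Newey and Robins, 2018). The lower bound uses moment matching at the grid scale, as in Wang et al.\ (2008).

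Section \ref{s:model} gives the model, Section \ref{s:theory} the theorems and Section \ref{s:comp} the estimator. Section \ref{s:app} returns to the redlining design and Section \ref{s:disc} concludes. The Appendix contains the remaining proofs.

\section{Statistical model}\label{s:model}

The cube $[0,1]^d$ is divided into $n$ equal cubic regions with centers $s_1,\ldots,s_n$. In region $i$ we observe an outcome $Y_i$, a treatment $A_i\in\{0,1\}$ and proxies $W_{i1},\ldots,W_{ip}$. The potential outcomes are $Y_i(0)$ and $Y_i(1)$, and $U_i\in\R^q$ is a latent confounder. We condition on all latent fields and treat them as fixed. The model is
\begin{equation}\label{e:model}
\E W_{ij}=g_j(U_i),\qquad \E A_i=\pi(U_i),\qquad \E Y_i(a)=m_{ai},
\end{equation}
and the target is the average treatment effect $\tau=n^{-1}\sum_i(m_{1i}-m_{0i})$.

The links $g_j$ and $\pi$ are unknown. Only the means of the proxies are modeled, so they may be binary, zero-inflated or heteroskedastic. The outcome means may depend nonlinearly on $U_i$ and on other spatial factors. Linear proxies correspond to $g(u)=\alpha+\Lambda u$, with a $p\times q$ loading matrix $\Lambda$.

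\section{Theoretical properties}\label{s:theory}

Fix $\beta\in(0,1]$ and $L\ge2$. We also allow a non-spatial component of size $\omega\in[0,1]$, which may depend on $n$. The variation between adjacent regions is then of order
\[
\eps_n=n^{-\beta/d}+\omega .
\]

\begin{assumption}[SUTVA and Latent Ignorability]\label{a:ign}
$Y_i=Y_i(A_i)$. Given the latent fields, the regions are independent, and $W_{i1},\ldots,W_{ip}$, $A_i$ and $(Y_i(0),Y_i(1))$ are mutually independent. Also $\E e^{|W_{ij}|/L}\le2$ and $\E e^{|Y_i(a)|/L}\le2$.
\end{assumption}

\begin{assumption}[Latent Positivity]\label{a:pos}
$1/L\le\pi(U_i)\le1-1/L$ for all $i$.
\end{assumption}

\begin{assumption}[Spatial Structure]\label{a:holder}
For all $i,l,a$, both $|U_i-U_l|$ and $|m_{ai}-m_{al}|$ are at most $L(|s_i-s_l|^\beta+\omega)$.
\end{assumption}

\begin{assumption}[Spatial Variation]\label{a:fill}
The set $\{U_1,\ldots,U_n\}$ is within Hausdorff distance $L\eps_n$ of a set $\Omega$ with the following property. For all $u\in\Omega$ and $0<r\le1$, the part of $\Omega$ within distance $r$ of $u$ contains a ball of radius $r/L$.
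\end{assumption}

For $q=1$, Assumption \ref{a:fill} follows from Assumption \ref{a:holder} once $\max_iU_i-\min_iU_i\ge2/L$: take $\Omega$ to be the interval between the extremes. No density is required of the latent values.

Fix an integer $D\ge1$, and put $\kappa=d/\beta$ and $K=\lceil(D+1)(\kappa+D+3)\rceil$.

\begin{assumption}[Smooth Links]\label{a:smooth}
$p\ge q$ and $g_j(u)=u_j$ for $j\le q$. Within distance $1/L$ of every $U_i$, the functions $g_j$ and $\pi$ have continuous derivatives of orders $0,\ldots,K+1$, bounded by $L$.
\end{assumption}

We call the first $q$ proxies anchors. Whenever $(g_1,\ldots,g_q)$ is a diffeomorphism, setting $g_j(u)=u_j$ is only a choice of latent coordinates.

For the last assumption, write $W_{i,p+1}=A_i$ and $g_{p+1}=\pi$, and define the centered products
\[
G_J(u;x)=\prod_{j\in J}\{g_j(u)-g_j(x)\},\qquad J\subseteq\{1,\ldots,p+1\},\qquad G_\emptyset=1 .
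\]
Let $\mathcal J_1$ consist of all subsets of $\{1,\ldots,p\}$. Let $\mathcal J_2$ consist of all subsets of $\{1,\ldots,p+1\}$ except the singletons $\{j\}$ with $j>q$. For $k=1,2$, the matrix $T_k(x)$ has one column for each $J\in\mathcal J_k$, listing the Taylor coefficients of $G_J(\cdot\,;x)$ at $x$ through degree $D$.

\begin{assumption}[Rank Condition of Order $D$]\label{a:rank}
For $k=1,2$ and all $i$, $T_k(U_i)$ has full row rank, with smallest singular value at least $1/L$.
\end{assumption}

The condition on $T_1$ lets the proxies approximate $1/\pi$. The condition on $T_2$ lets us learn the links.

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:ign}--\ref{a:rank}, the estimator of Section \ref{s:comp} satisfies
\[
\{\E(\hat\tau-\tau)^2\}^{1/2}\le C\,(n^{-1/2}+\eps_n^{D+2}),
\]
where $C$ depends only on $d,p,q,\beta,D$ and $L$.
\end{theorem}

For the converse, let $\mathcal V$ be the linear span of the products $\prod_{j\in J}g_j$, $J\in\mathcal J_1$. For every $x$, this is also the span of the $G_J(\cdot\,;x)$, $J\in\mathcal J_1$. The next theorem needs no anchors, and it allows $p=0$ and $D=0$.

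\begin{theorem}\label{t:lower}
Let $\beta\lceil q/d\rceil\le1$. Fix links $g_1,\ldots,g_p,\pi$ that are real analytic near a point $x_0$, with $0<\pi(x_0)<1$. Suppose that no function in $\mathcal V$ has the same Taylor polynomial of degree $D+1$ at $x_0$ as $1/\pi$. For every neighborhood $\mathcal N$ of $x_0$ there are $L,c>0$ such that, for all large $n$ and all $\omega\in[0,1]$,
\[
\inf_{\hat\tau}\ \sup\ \{\E(\hat\tau-\tau)^2\}^{1/2}\ge c\,(n^{-1/2}+\eps_n^{D+2}).
\]
The supremum is over models that have these links, have two-valued proxies and outcomes, have all $U_i\in\mathcal N$, and satisfy Assumptions \ref{a:ign}--\ref{a:fill}.
\end{theorem}

The restriction on $\beta$ is vacuous when $q\le d$. It is used only to construct a field satisfying Assumption \ref{a:fill}. Two special cases describe each source of information alone. With no proxies and $\nabla\pi(x_0)\ne0$, the theorem applies with $D=0$, so the error is at least of order $\eps_n^2$. With $\omega=1$, where neighbors need not resemble each other, the minimax error does not tend to zero.

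We now compute $D$ in two scenarios. The \emph{deletion number} of a matrix of rank $q$ is the least number of rows whose removal lowers its rank.

\begin{proposition}\label{p:rank}
Suppose $g_j(u)=u_j$ for $j\le q$. Then $T_1(x)$ and $T_2(x)$ have full row rank in each of the following cases.
\begin{enumerate}
\item[(a)] The Jacobian of $(g_1,\ldots,g_p)$ at $x$ has deletion number at least $D$.
\item[(b)] $q=1$, $D=2^p-1$, $\pi'(x)\ne0$, and the Wronskian of the $2^p$ products $\prod_{j\in J}g_j$, $J\in\mathcal J_1$, is nonzero at $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\ell_j(y)=\nabla g_j(x)^\top y$ and $\ell_J=\prod_{j\in J}\ell_j$ for $J\in\mathcal J_1$. If $|J|<D$, the forms $\ell_j$ with $j\notin J$ span all linear forms. Hence each $y_r\ell_J$ is a combination of products $\ell_{J'}$ with $|J'|=|J|+1$. By induction, the $\ell_J$ with $|J|=k$ span the homogeneous polynomials of degree $k$, for all $k\le D$. (This fact is known in coding theory; see Toh\u{a}neanu, 2010.) Now $G_J(x+y;x)$ equals $\ell_J(y)$ plus terms of higher degree. So the empty set, the anchors, and the sets $J\in\mathcal J_1$ with $2\le|J|\le D$ give spanning columns. They belong to both families.

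(b) The Wronskian condition says that $T_1(x)$ is invertible. Thus the $G_J$ with $\emptyset\ne J\in\mathcal J_1$ give all Taylor polynomials of degree $D$ that vanish at $x$. Their products with $\pi(u)-\pi(x)$ give all those whose value and slope vanish at $x$. The empty set and the anchor supply the rest.
\end{proof}

For fixed links, continuity makes these rank conditions uniform on compact sets. An example of (b) is $g_j(u)=u^{2^{j-1}}$, whose products are $1,u,\ldots,u^{2^p-1}$. The Wronskian is therefore a nonzero polynomial in the derivatives of the links, and at a given point it vanishes only for exceptional links.

\begin{corollary}\label{c:main}
Let $\beta\lceil q/d\rceil\le1$, and let $L$ be large enough. The minimax root mean squared error under Assumptions \ref{a:ign}--\ref{a:rank} is of exact order $n^{-1/2}+\eps_n^{D+2}$ in each of the following cases.
\begin{enumerate}
\item[(a)] $1\le D\le p-q+1$. The order is unchanged if the proxies are known to be linear, with any given anchored loading matrix of deletion number $D$.
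\item[(b)] $q=1$ and $D=2^p-1$. The order is unchanged if the proxies have any given anchored analytic links with nonvanishing Wronskian.
\end{enumerate}
For $\omega=0$, the rate in these cases is $n^{-1/2}$ if and only if $\beta\ge d/(2D+4)$.
\end{corollary}

\begin{proof}
(a) Matrices of deletion number $D$ exist: take $q+D-1$ rows in general position and set the others to zero. For any such $\Lambda$ there is a unit vector $v$ for which $\Lambda v$ has exactly $D$ nonzero entries. Along a line in direction $v$, every function in $\mathcal V$ is a polynomial of degree at most $D$. So Theorem \ref{t:lower} applies to the logistic score given by $1/\pi(u)=1+e^{-v^\top u}$.

(b) Here $\dim\mathcal V=D+1$, while Taylor polynomials of degree $D+1$ have $D+2$ coefficients. Choose $1/\pi$ to be a polynomial of degree at most $D+1$ outside the resulting proper subspace, with value above one and nonzero slope at $x_0$.

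In both cases, take $\mathcal N$ small and $L$ large. By Proposition \ref{p:rank}, the models in Theorem \ref{t:lower} then satisfy Assumptions \ref{a:smooth} and \ref{a:rank}. Theorem \ref{t:upper} gives the upper bound.
\end{proof}

Appendix \ref{app:ex} shows that Assumption \ref{a:fill} cannot simply be dropped. It also shows that the rate for linear proxies does not improve when the outcome means are analytic functions of $U_i$.

\section{Computational details}\label{s:comp}

The estimator rests on one identity. Suppose that a weight $F_i$, a prediction $M_i$, the treatment $A_i$ and $Y_i(1)$ are independent. Then $\psi_i=M_i+A_iF_i(Y_i-M_i)$ satisfies
\begin{equation}\label{e:dr}
\E\psi_i-m_{1i}=\{\pi(U_i)\E F_i-1\}\,(m_{1i}-\E M_i).
\end{equation}
Neighbors make the second factor $O(\eps_n)$. The region's own proxies, through an expansion about its neighbors' latent values, make the first factor $O(\eps_n^{D+1})$. The difficulty is that neither the center of this expansion nor the links are known.

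\subsection{Approximation of the spatial confounder}

Put
\[
\eps=\max\{\eps_n,\,n^{-1/(2D+4)}\},\qquad h=\eps^{1/(\kappa+D+3)} .
\]
Number the regions along a Hilbert curve. Cut the list into consecutive \emph{cells} of between $2K+2$ and $4K+4$ regions, and color the cells cyclically with three colors. Group the cells into consecutive \emph{blocks} of between $\lceil\sqrt n\rceil$ and $2\lceil\sqrt n\rceil$ cells. If $n$ is too small for this, set $\hat\tau=0$. The colors play the roles of pilot, training and evaluation sample. We run the steps below three times, rotating the roles.

Write $X_l=(W_{l1},\ldots,W_{lq})$, so that $\E X_l=U_l$. Let $c_i$ be the average of $X_l$ over the pilot regions in the block of $i$. Partition $\R^q$ into cubes of diameter $h$, and work separately on each cube $Q$ that contains some $c_i$. Let $x_Q$ be its center, let $Q^*$ be the ball of radius $3h$ about $x_Q$, and let
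\[
B=B_Q=\{\text{training regions } i:\ |c_i-x_Q|\le2h\}.
\]
For a vector $z$ put $\|z\|_B^2=|B|^{-1}\sum_{i\in B}z_i^2$, and for a function $f$ put $\|f\|_B=\|(f(c_i))_i\|_B$. Let $\mathsf P$ be the least squares projection in $\R^B$ onto polynomials of degree at most $K$ in $c_i$. Let $\mathcal P$ be the set of polynomials of degree at most $K$ whose value and derivatives at $x_Q$ are bounded by $L$.

\subsection{Estimating a function of the latent value}

Take candidate links $\tilde g_j\in\mathcal P$ for $q<j\le p+1$, with $\tilde g_j(u)=u_j$ for $j\le q$. Form the matrices $\tilde T_k$ from them. Call $\tilde g$ \emph{admissible} if, throughout $Q^*$, both matrices have full row rank with smallest singular value at least $1/(2L)$, and $1/(2L)\le\tilde g_{p+1}\le1-1/(2L)$.

For a smooth $f$, let $t_f(x)$ list its Taylor coefficients at $x$ through degree $D$. Set $H_0(x,w)=f(x)$. For admissible $\tilde g$ and $k=1,2$, set
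\[
H_k(x,w)=\sum_{J\in\mathcal J_k}a_J(x)\prod_{j\in J}\{w_j-\tilde g_j(x)\},\qquad a=\tilde T_k^\top(\tilde T_k\tilde T_k^\top)^{-1}t_f .
\]
By construction,
\begin{equation}\label{e:match}
H_k\{x,\tilde g(u)\}=f(u)+O(|u-x|^{D+1}),\qquad u,x\in Q^*,\quad k=1,2 .
\end{equation}
Let $\bar H_k(x,w)$ be the Taylor polynomial of $H_k$ in $x$, of degree $K$, at $x_Q$.

A polynomial $P$ of degree at most $K$ on $\R^q$ has a unique \emph{polar form} $P^\flat(x_1,\ldots,x_K)$ that is symmetric, is affine in each argument, and satisfies $P^\flat(x,\ldots,x)=P(x)$ (Ramshaw, 1989). For region $i$, fix $K$ other regions $l_1,\ldots,l_K$ in its cell, called helpers, and define
\begin{equation}\label{e:stat}
[f]^{(k)}_i=\bar H_k^\flat(X_{l_1},\ldots,X_{l_K};\,W_{i1},\ldots,W_{i,p+1}),\qquad k=0,1,2 .
\end{equation}
Each statistic is linear in $f$ and estimates $f(U_i)$. Version $0$ uses no data from region $i$, and version $1$ does not use $A_i$.

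\subsection{Estimating the links and the effect}

For each $j$ with $q<j\le p+1$, compute
\[
g_j^{(0)}\in\arg\min_{f\in\mathcal P}\big\|\mathsf P\big(W_{ij}-[f]_i^{(0)}\big)_{i\in B}\big\|_B .
\]
For $t=1,\ldots,2D$, compute $g_j^{(t)}$ in the same way, with $[f]_i^{(2)}$ built from $\tilde g=g^{(t-1)}$ in place of $[f]_i^{(0)}$. Each step is a convex quadratic program of fixed dimension.

Now take $\tilde g=g^{(2D)}$ and $\hat\pi=g^{(2D)}_{p+1}$. For each evaluation region $i$ with $c_i\in Q$, set
\[
F_i=[1/\hat\pi]_i^{(1)},\qquad M_i=A_lY_l\,[1/\hat\pi]_i^{(0)},\qquad \psi_{1i}=M_i+A_iF_i(Y_i-M_i).
\]
Here $i$, $l$ and the two sets of helpers are $2K+2$ distinct regions of one cell. Define $\psi_{0i}$ likewise from $1-A$ and $1-\hat\pi$. If $B$ is empty or an iterate is inadmissible, set both to zero. The estimator $\hat\tau$ is $n^{-1}\sum_i(\psi_{1i}-\psi_{0i})$, truncated to $[-2L,2L]$.

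\section{Implications for the redlining design}\label{s:app}

The redlining study has $d=2$, one status factor and three proxies. Suppose status is a spatial field and our assumptions hold with $\omega=0$. If all three proxy means have nonzero slope, Proposition \ref{p:rank}(a) gives $D=3$, and root-$n$ estimation is possible for $\beta\ge1/5$. Under Proposition \ref{p:rank}(b), $D=7$ and $\beta\ge1/9$ suffices. Among links with nonzero slope, linear links are thus the least favorable. The proof treats each counterfactual mean separately, so it applies to each of the four grades through its indicator.

Row deletion also acquires a quantitative meaning. The Anderson--Rubin condition asks for two disjoint submatrices of rank $q$ after any row is removed. It implies deletion number at least three, and so gives a confounding error of order at most $\eps_n^5$. Loadings that fail the condition still help, at the rate given by their deletion number. On the other hand, if some latent direction moves the propensity score and none of the proxies, Theorem \ref{t:lower} applies with $D=0$.

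\section{Discussion}\label{s:disc}

Spatial structure confines the confounder to a small neighborhood. On that neighborhood, finitely many products of proxies approximate the inverse propensity score to high order. For a scalar confounder, the number of proxies needed for root-$n$ estimation is therefore about $d/(2\beta)$ with linear links, but only about $\log_2(d/\beta)$ with suitably curved links.

The results have several limitations. The required smoothness of the links is high, and we have not tried to minimize it or the constants. The estimator uses $\beta,\omega,D$ and $L$. We have not studied it numerically, and we give no limiting distribution. The propensity score must depend on location only through $U_i$. Interference, spatially dependent proxy errors and effects of treatment on the proxies are excluded. Finally, our model complements that of Zhou, Yang and Reich and does not contain it: their linear equations can handle a non-spatial confounder of fixed size, which Theorem \ref{t:lower} shows to be impossible in general under (\ref{e:model}).

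\appendix

\section{Proof of Theorem \ref{t:upper}}

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,p,q,\beta,D,L$, and $o(1)$ refers to $\eps\to0$. It suffices to bound the root mean squared error by a multiple of $\eps^{D+2}$. Since $|\hat\tau-\tau|\le4L$, we may assume that $\eps$ is small, and hence that $n$ is large. The choice of $h$ and $K$ gives
\begin{equation}\label{e:scales}
h^{K+1}\le\eps^{D+1},\quad h^{-\kappa/2}\le\eps^{-1/2},\quad \eps^{1/2}h^{-1-\kappa/2}=o(1),\quad \eps h^{-D-\kappa/2}=o(1).
\end{equation}
Fix one assignment of roles to the colors.

\subsection{Ordering and concentration}

The Hilbert curve is a $(1/d)$-H\"older map of $[0,1]$ onto $[0,1]^d$ that starts at the origin. For each $r$, it maps the dyadic intervals of length $2^{-dr}$ onto the distinct dyadic cubes of side $2^{-r}$ (Sagan, 1994). We order the sites by chosen preimages. Every dyadic cube of side at least $2n^{-1/d}$ has a site in its interior, so consecutive preimages are $O(1/n)$ apart. Hence $|s_i-s_l|\lesssim(|i-l|/n)^{1/d}$, and
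\begin{equation}\label{e:order}
|U_i-U_l|+|m_{ai}-m_{al}|\lesssim(|i-l|/n)^{1/\kappa}+\omega .
\end{equation}
Within a cell this is $O(\eps)$, and within a block it is $O(\eps^{1/2})$.

Call $\zeta_i$ a \emph{monomial} if it is a product of distinct entries of $(W_{i1},\ldots,W_{i,p+1})$ and at most one anchor from each helper. There are finitely many types of monomial. Their moments of each order are bounded, and different cells are independent. Put $\iota=1/(4D+8)$. For fixed weights $b_i$, the Marcinkiewicz--Zygmund inequality bounds each $L^r$ norm of $\sum_ib_i(\zeta_i-\E\zeta_i)$ by a multiple of $(\sum_ib_i^2)^{1/2}$. Markov's inequality with $r=3/\iota$ gives
\begin{equation}\label{e:conc}
\Pr\Big\{\Big|\sum_ib_i(\zeta_i-\E\zeta_i)\Big|>n^{\iota}\Big(\sum_ib_i^2\Big)^{1/2}\Big\}\lesssim n^{-3}.
\end{equation}
Apply (\ref{e:conc}) first to the pilot averages, noting that $n^{\iota-1/4}\le\eps$. Then apply it, given the pilot data, to an orthonormal basis of the range of each $\mathsf P$. There are at most $n$ blocks and $n$ cubes. So there is an event $\mathcal E$, determined by the pilot and training data, with $\Pr(\mathcal E^c)\lesssim n^{-2}$, on which
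\begin{equation}\label{e:event}
\max_i|c_i-U_i|\lesssim\eps^{1/2},\qquad \|\mathsf P(\zeta_i-\E\zeta_i)_i\|_B\lesssim n^\iota|B|^{-1/2}
\end{equation}
for every cube and every type of monomial. We work on $\mathcal E$ from now on.

\subsection{Polynomials on a cube}

\begin{lemma}\label{l:norm}
$|B|\gtrsim nh^\kappa$, and every polynomial $f$ of degree at most $K$ satisfies
\[
\sup_{Q^*}|\partial^\gamma f|\lesssim h^{-|\gamma|-\kappa/2}\|f\|_B .
\]
\end{lemma}

\begin{proof}
The cube contains some $c_i$, and $\eps^{1/2}=o(h)$. So a point of $\Omega$ lies within $0.6h$ of $x_Q$. By Assumption \ref{a:fill}, $\Omega$ contains a ball of radius $h/L$ that lies within $1.6h$ of $x_Q$.

Fix a finite subset of the unit ball on which no nonzero polynomial of degree at most $K$ vanishes. Translate and scale it into the ball just found, and call the resulting points $y_1,\ldots,y_N$. By rescaling and compactness, there is a small constant $\theta\in(0,0.1)$ such that the balls of radius $2\theta h$ about these points are disjoint, and
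\begin{equation}\label{e:unisolv}
\sum_{k=1}^Nf(y_k')^2\gtrsim\sup_{Q^*}f^2\qquad\text{whenever } |y_k'-y_k|\le2\theta h\text{ for all }k .
\end{equation}
Each $y_k$ is within $L\eps$ of some $U_{i_k}$. By (\ref{e:order}) and (\ref{e:event}), $|c_l-y_k|\le2\theta h$ whenever $|l-i_k|$ is at most a small multiple of $nh^\kappa$. As $nh^\kappa\ge n\eps\to\infty$, a fixed fraction of these regions are training regions, and those belong to $B$. Thus $B$ contains at least a constant multiple of $nh^\kappa$ disjoint $N$-tuples to which (\ref{e:unisolv}) applies. This gives $|B|\gtrsim nh^\kappa$ and $|B|\,\|f\|_B^2\gtrsim nh^\kappa\sup_{Q^*}f^2$. Since $|B|\le n$, the case $\gamma=0$ follows. Rescaling $Q^*$ to the unit ball gives the other cases.
\end{proof}

We record two consequences. By (\ref{e:scales}) and (\ref{e:event}), for a region of any color with $|c_i-x_Q|\le2h$,
\begin{equation}\label{e:swap}
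|f(U_i)-f(c_i)|\le o(1)\,\|f\|_B\qquad(\deg f\le K).
\end{equation}
Also $n^{\iota-1/2}\le\eps^{D+3/2}$, so
\begin{equation}\label{e:noise}
\|\mathsf P(\zeta_i-\E\zeta_i)_i\|_B\lesssim\eps^{D+3/2}h^{-\kappa/2}\le\eps^{D+1}.
\end{equation}

\subsection{Means of the local statistics}

Let $\tilde g$ be admissible, and let $f$ belong to $\mathcal P$ or equal $1/\tilde g_{p+1}$ or $1/(1-\tilde g_{p+1})$. For version $0$ with $f\in\mathcal P$, no $\tilde g$ is needed. Derivatives of any fixed order of $f$, $\tilde g$ and $a_J$ are bounded on $Q^*$. Hence (\ref{e:match}) holds uniformly. Moreover $[f]_i^{(k)}$ is a combination of monomials, with bounded coefficients that do not depend on $i$. In $\E[f]_i^{(k)}$ we hold these coefficients fixed, even when they are estimated.

\begin{lemma}\label{l:mean}
Let $|c_i-x_Q|\le2h$ and $e_i=\max_{j\le p+1}|\tilde g_j(U_i)-g_j(U_i)|$. Then
\[
\big|\E[f]_i^{(k)}-f(U_i)\big|\lesssim
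\begin{cases}
\eps,&k=0,\\
\eps^{D+1}+e_i,&k=1,\\
\eps^{D+1}+(\eps+e_i)e_i,&k=2 .
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $u=U_i$ and $P(x)=\bar H_k\{x,g(u)\}-f(u)$. The statistic (\ref{e:stat}) is affine in each of its independent arguments. Therefore
\[
\E[f]_i^{(k)}-f(u)=P^\flat(U_{l_1},\ldots,U_{l_K}).
\]
The helpers' latent values are within $O(\eps)$ of $u$. Polar forms commute with affine changes of variable, and all norms on polynomials of degree at most $K$ are equivalent. So the right side is $O(\sup_{|x-u|\le\eps}|P(x)|)$.

The ball $|x-u|\le\eps$ lies in $Q^*$, where replacing $\bar H_k$ by $H_k$ costs $O(h^{K+1})=O(\eps^{D+1})$. This settles $k=0$. For $k=1,2$, by (\ref{e:match}) it remains to bound $H_k\{x,g(u)\}-H_k\{x,\tilde g(u)\}$. This difference is always $O(e_i)$. When $k=2$, the only singletons are anchors, whose links are exact. So only products of at least two factors change. Each factor is $O(\eps+e_i)$ and changes by at most $e_i$, which gives the last bound.
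\end{proof}

\subsection{Accuracy of the fitted links}

Let $\bar g_j\in\mathcal P$ be the Taylor polynomial of $g_j$ of degree $K$ at $x_Q$. On $Q^*$ we have $|\partial^\gamma(g_j-\bar g_j)|\lesssim h^{K+1-|\gamma|}$ for $|\gamma|\le K$. Put $\Delta_t=\max_j\|g_j^{(t)}-\bar g_j\|_B$.

\begin{lemma}\label{l:links}
All iterates are admissible, and $\Delta_{2D}\lesssim\eps^{D+1}$.
\end{lemma}

\begin{proof}
Consider one fitting step, and suppose $\|(\E[f]_i-f(U_i))_i\|_B\le b$ for all $f\in\mathcal P$. The residual $W_{ij}-[f]_i$ is the sum of
\[
(\bar g_j-f)(U_i),\qquad (g_j-\bar g_j)(U_i),\qquad f(U_i)-\E[f]_i,
\]
and a combination of centered monomials with bounded coefficients. Bound (\ref{e:noise}) controls the projection of the last term, simultaneously for all $f$ and all admissible $\tilde g$. By (\ref{e:swap}), and because $\mathsf P$ fixes polynomials in $c_i$,
\[
\Big|\,\|\mathsf P(W_{ij}-[f]_i)_i\|_B-\|\bar g_j-f\|_B\Big|\le\tfrac12\|\bar g_j-f\|_B+O(b+\eps^{D+1}).
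\]
Comparing the minimizer with the feasible choice $f=\bar g_j$ shows that its distance from $\bar g_j$ is $O(b+\eps^{D+1})$. In particular $\Delta_0\lesssim\eps$, by Lemma \ref{l:mean}.

Suppose $\Delta_t\lesssim\eps$. By Lemma \ref{l:norm} and (\ref{e:scales}), $g^{(t)}-g$ and its derivatives through order $D$ are $o(1)$ on $Q^*$. The true $T_k$ and $\pi$ vary by $O(h)$ on $Q^*$, which contains some $U_i$. Assumptions \ref{a:pos} and \ref{a:rank} now show that $g^{(t)}$ is admissible.

For $\tilde g=g^{(t)}$, Lemma \ref{l:norm} gives $\max_{i\in B}e_i\lesssim\eps^{1/2}$, and (\ref{e:swap}) gives $\|e\|_B\lesssim\Delta_t+\eps^{D+1}$. Lemma \ref{l:mean} with $k=2$ then yields
\[
\Delta_{t+1}\lesssim\eps^{1/2}\Delta_t+\eps^{D+1}.
\]
Induction over the $2D$ steps completes the proof.
\end{proof}

\subsection{Bias and variance}

For an evaluation region $i$, let $e_i$ refer to the final fit on the cube containing $c_i$. Lemmas \ref{l:norm} and \ref{l:links} give $e_i\lesssim\eps^{D+1/2}\le\eps$. The $c_i$ are constant on blocks, and each block holds comparable numbers of training and evaluation regions. With (\ref{e:swap}), this gives
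\[
\sum_{i\text{ evaluation},\ c_i\in Q}e_i^2\lesssim|B_Q|\,(\Delta_{2D}^2+\eps^{2D+2})\lesssim|B_Q|\,\eps^{2D+2}.
\]
Each region belongs to a bounded number of the sets $B_Q$. Summing over cubes and using the Cauchy--Schwarz inequality, we obtain $n^{-1}\sum_ie_i\lesssim\eps^{D+1}$.

Condition on the pilot and training data. Then $A_i$, $Y_i(1)$, $F_i$ and $M_i$ are independent. Lemma \ref{l:mean} and (\ref{e:order}) give
\begin{align*}
\pi(U_i)\E F_i-1&=O(\eps^{D+1}+e_i),\\
\E M_i&=\pi(U_l)\,m_{1l}\{1/\hat\pi(U_i)+O(\eps)\}=m_{1i}+O(\eps).
\end{align*}
Let $S=n^{-1}\sum_i(\psi_{1i}-m_{1i})$, the sum being over evaluation regions. By (\ref{e:dr}), the conditional mean of $S$ is $O(\eps^{D+2})$. Cells are independent and the $\psi_{1i}$ have bounded second moments, so the conditional variance of $S$ is $O(1/n)$. Since $1/n\le\eps^{2D+4}$,
\[
\E\min(S^2,16L^2)\lesssim\eps^{2D+4}+\Pr(\mathcal E^c)\lesssim\eps^{2D+4}.
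\]
The same holds for the control arm and for the other two assignments of roles. Finally, $|\hat\tau-\tau|$ is at most the sum of the six terms $\min(|S|,4L)$. \qed

\section{Proof of Theorem \ref{t:lower}}

Constants in this section may depend on the links, on $x_0$ and on $\mathcal N$, but not on $n$ or $\omega$.

\subsection{A direction that the proxies cannot see}

The space $\mathcal F=\mathcal V+\R\cdot(1/\pi)$ is a finite-dimensional space of analytic functions on a ball about $x_0$. So there is $K_0\ge D+1$ such that
\[
N_\delta(f)=\max_{|\gamma|\le K_0}\delta^{|\gamma|}|\partial^\gamma f(x_0)|
\]
is a norm on $\mathcal F$ for every $\delta>0$. Fix a finite subset $\mathcal G$ of the unit ball on which no nonzero polynomial of degree at most $K_0$ vanishes.

On $x_0+\delta\mathcal G$, the Taylor polynomial of $f\in\mathcal F$ of degree $K_0$ has maximum modulus $\gtrsim N_\delta(f)$. The remainder is $\lesssim\delta^{K_0+1}N_1(f)\le\delta N_\delta(f)$. For all small $\delta$ and all $v\in\mathcal V$, therefore,
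\[
\max_{y\in\mathcal G}|(1/\pi-v)(x_0+\delta y)|\gtrsim N_\delta(1/\pi-v)\gtrsim\delta^{D+1}.
\]
The last step holds because the Taylor polynomial of $1/\pi$ of degree $D+1$ lies at positive distance from the subspace formed by those of $\mathcal V$. By duality between the maximum norm and the sum norm, there are numbers $\sigma(y)$ with $\sum_y|\sigma(y)|=1$ such that
\begin{equation}\label{e:dual}
\sum_{y\in\mathcal G}\sigma(y)v(x_0+\delta y)=0\quad(v\in\mathcal V),\qquad \sum_{y\in\mathcal G}\frac{\sigma(y)}{\pi(x_0+\delta y)}\gtrsim\delta^{D+1}.
\end{equation}

\subsection{Two mixtures with the same data distribution}

Take the product of $d$ Hilbert curves, each of dimension $\lceil q/d\rceil$, and keep $q$ coordinates. This is a $\beta$-H\"older map of $[0,1]^d$ onto $[0,1]^q$ that sends $0$ to $0$. Precompose it with the coordinatewise map $s\mapsto(2s-1)_+$, and call the result $\Phi$. It is still $\beta$-H\"older and onto, and it vanishes on $[0,1/2]^d$. Let $I$ index the sites in that subcube, so that $|I|\gtrsim n$.

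Take small constants $r_0,c_0>0$, and put $\delta=c_0\eps_n$. Let $m_{0i}=1/2$ for all $i$. For $i\notin I$ set $U_i=x_0+r_0\Phi(s_i)$ and $m_{1i}=1/2$. For $i\in I$, draw $\xi_i$ independently and uniformly from $\mathcal G$, and set
\[
U_i=x_0+\delta\xi_i,\qquad m_{1i}=\frac12\pm\delta\,\frac{\sigma(\xi_i)}{\pi(U_i)} ,
\]
with the same sign for all $i$. Let the potential outcomes be Bernoulli. Let each proxy take two fixed values that enclose the range of its link near $x_0$.

Distinct sites satisfy $|s_i-s_l|^\beta+\omega\ge\eps_n$. Hence every realization satisfies Assumptions \ref{a:ign}--\ref{a:fill} for a fixed large $L$, with $\Omega=x_0+r_0[0,1]^q$. All $U_i$ lie in $\mathcal N$.

Given $U_i=u$, the probability of a proxy pattern $w$ is a product of affine functions of the $g_j(u)$, so it is a function $v_w\in\mathcal V$. After averaging over $\xi_i$, the sign enters the distribution of the data in region $i$ only through the terms
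\[
\pm\frac{\delta}{|\mathcal G|}\sum_{y\in\mathcal G}\sigma(y)v_w(x_0+\delta y).
\]
They vanish by (\ref{e:dual}). Regions remain independent after averaging, so the two mixtures give exactly the same data distribution.

Under the two mixtures, $\tau$ has means $\pm\mu$, with $\mu\gtrsim\delta^{D+2}$ by (\ref{e:dual}), and has standard deviation $O(n^{-1/2})$. Any estimator is at $L^2$ distance at least $\mu$ from one of the constants $\pm\mu$. The minimax root mean squared error $R_n$ therefore satisfies
\begin{equation}\label{e:low}
R_n\ge c_1\eps_n^{D+2}-C_1n^{-1/2}.
\end{equation}

Finally, fix one realization and compare $m_{0i}\equiv1/2$ with $m_{0i}\equiv1/2+n^{-1/2}/4$. The Kullback--Leibler divergence is bounded, and the effects differ by $n^{-1/2}/4$. Le Cam's two-point bound gives $R_n\gtrsim n^{-1/2}$. Together with (\ref{e:low}), this proves the theorem. \qed

\section{Two examples}\label{app:ex}

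Both examples have two-valued proxies and Bernoulli outcomes, with $m_{0i}=1/2$ and $m_{1i}=1/\{4\pi(U_i)\}$. The probabilities of the four values of $(A_i,Y_i)$ are then affine in $\pi(U_i)$. In each we give two mixtures with the same data distribution, and the bound follows as in (\ref{e:low}).

\emph{Spatial variation is needed.} Let $p=q=D=1$, and let the $\xi_i$ be independent random signs. Compare $U_i=\delta\xi_i$ and $\pi(u)=1/2+u$ with $U_i=2\delta\xi_i$ and $\pi(u)=1/2+u/4$. In both mixtures, $U_i$, $\pi(U_i)$ and $U_i\pi(U_i)$ have means $0$, $1/2$ and $\delta^2$. So the data distributions agree. The means of $m_{1i}$ are $1/(2-8\delta^2)$ and $1/(2-2\delta^2)$. Without Assumption \ref{a:fill}, the error is thus at least of order $\eps_n^2$, whereas Theorem \ref{t:upper} gives $n^{-1/2}+\eps_n^3$.

\emph{Smooth outcomes do not improve the rate for linear proxies.} Let $\Lambda$ and $v$ be as in the proof of Corollary \ref{c:main}(a), and let $\pi(u)=1/2+v^\top(u-x_0)$. Use the field of Appendix B, but with $U_i=x_0+\delta\xi_iv$ on $I$. Here $\xi_i$ is Binomial$(D+2,1/2)$, conditioned to be even in one mixture and odd in the other. The difference between the two expectations of any function of $\xi_i$ is a fixed nonzero multiple of its $(D+2)$th finite difference. All data probabilities are polynomials in $\xi_i$ of degree at most $D+1$, so the data distributions agree. The $(D+2)$th derivative of $1/\pi$ along $v$ is nonzero at $x_0$, so the means of $\tau$ differ by order $\delta^{D+2}$.

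\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium}, 5, 111--150.

Battistin, E. and Chesher, A. (2014). Treatment effect estimation with covariate measurement error. \emph{Journal of Econometrics}, 178, 707--715.

Chesher, A. (1991). The effect of measurement error. \emph{Biometrika}, 78, 451--462.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association}, 119, 1348--1359.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

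Dupont, E., Wood, S. N. and Augustin, N. H. (2022). Spatial+: a novel approach to spatial confounding. \emph{Biometrics}, 78, 1279--1290.

Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. Preprint.

Faruque, O., Ravi, P. R. and Wang, J. (2026). Spatiotemporal proximal causal inference under hidden confounding and interference. arXiv:2608.01352.

Ghassami, A., Zhang, Y., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Gilbert, B., Datta, A., Casey, J. A. and Ogburn, E. L. (2021). A causal inference framework for spatial confounding. arXiv:2112.14946.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. \emph{Biometrika}, 110, 699--719.

Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \emph{Journal of Econometrics}, 50, 273--295.

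Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

McCaffrey, D. F., Lockwood, J. R. and Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. \emph{Biometrika}, 100, 671--680.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 987--993.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pan, S. (2026). Identifiability and partial identification under spatial confounding in additive risk models. arXiv:2611.16994.

Ramshaw, L. (1989). Blossoms are polar forms. \emph{Computer Aided Geometric Design}, 6, 323--358.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

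Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.

Sagan, H. (1994). \emph{Space-Filling Curves}. Springer.

Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

Toh\u{a}neanu, \c{S}. O. (2010). On the De Boer--Pellikaan method for computing minimum distance. \emph{Journal of Symbolic Computation}, 45, 965--974.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics}, 36, 646--664.

Zhou, X., Yang, S. and Reich, B. J. (2025). Estimating the causal effect of redlining on present-day air pollution. arXiv:2501.16958.

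\endgroup
\end{document}
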